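# Rank-Maximal and Lexicographic Linear Matroid Problems in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Kakimura, and Kamiyama solve rank-maximal matroid intersection with $R$ priority classes by solving $R$ unweighted instances. We show that, for matroids given by matrices, the factor $R$ can be removed. Up to logarithmic factors, any number of classes can be handled within the algebraic bound for one class. We give randomized (Monte Carlo) algorithms with the following running times, where $\omega$ is the matrix multiplication exponent.

1. Given a graph with $m$ edges whose $n$ vertices are vectors in an $r$-dimensional space, we find a rank-maximal matroid matching in $\tilde O(\min\{m+n^2r^{\omega-2},\ mr^{\omega-1}\})$ time. This gives $\tilde O(nr^{\omega-1})$ time for rank-maximal linear matroid intersection and parity on $n$ elements, and $\tilde O(n^\omega)$ time for rank-maximal matching in simple non-bipartite graphs.
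2. Given two $r$-by-$n$ matrices, a partition of the elements into priority classes, and integer weights in $[-W,W]$, we find a common base whose vector of class weights is lexicographically maximum in $\tilde O(Wnr^{\omega-1})$ time. In particular, fair common independent sets and lexicographic bottleneck common bases can be found in $\tilde O(nr^{\omega-1})$ time.

**Keywords** Matroid Intersection, Matroid Parity, Rank-Maximal Matching, Algebraic Algorithms

## 1 Introduction

Suppose that the ground set $S$ of a combinatorial problem is partitioned into nonempty classes $S_1,\dots,S_R$, listed in decreasing priority. The *profile* of a solution $J$ is $(|J\cap S_1|,\dots,|J\cap S_R|)$. A solution is *rank-maximal* if its profile is lexicographically maximum. Irving et al. [13] studied this objective for bipartite matchings, and Huang, Kakimura, and Kamiyama [11] extended it to matroid intersection.

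We consider it for *linear matroid matching*. Here we are given a graph with edge set $S$, and each vertex carries a vector in $\mathbb F^r$. A set $J\subseteq S$ is a *matching* if the $2|J|$ vectors at the ends of its edges are linearly independent. There are three familiar special cases:

- Distinct unit vectors give matching in general graphs.
- Pairwise disjoint edges give linear matroid parity.
- Disjoint edges with ends $(a_e,0)$ and $(0,b_e)$ give linear matroid intersection.

Without priorities, these three problems can be solved in matrix multiplication time [3, 10, 17]. Priorities can be encoded by weights, but the number of bits then grows linearly with $R$, which may be as large as $|S|$. Algorithms that process one class at a time avoid such weights, but they also pay a factor of $R$. See Table 1.

**Table 1** Algorithms for $R$ priority classes. A dagger marks a count of operations that includes arithmetic on exponentially large weights.

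| Problem | Algorithm | Time complexity |
|---|---|---|
| Bipartite matching | Irving et al. [13] | $O(\min\{n+R,R\sqrt n\}m)$ |
| Bipartite matching | Kavitha–Shah [15] | $O(Rn^\omega)$ |
| General matching | Gabow–Tarjan [8] | $\tilde O(Rm\sqrt n)$ † |
| General matching | **This paper** | $\tilde O(m+n^\omega)$ |
| Linear matroid intersection | Huang et al. [11] | $O(Rnr^{\omega-1})$ |
| Linear matroid parity | Iwata–Kobayashi [14] | $O(n^3r)$ † |
| Linear intersection and parity | **This paper** | $\tilde O(nr^{\omega-1})$ |

### 1.1 Our Contribution

The first result removes the dependence on $R$ for all of these problems. We assume that no vertex is isolated and that $r\le n$.

**Theorem 1** *For a graph with $n$ vertices in $\mathbb F^r$ and $m$ edges, a rank-maximal matching can be found with high probability in $\tilde O(\min\{m+n^2r^{\omega-2},\ mr^{\omega-1}\})$ time.*

The proof uses the facts that every element is desirable and that the size of the solution is unconstrained. Other common objectives lack these properties. For example, a *fair* solution [12] has maximum size and, subject to this, uses as few elements as possible from the worst class, then from the second worst, and so on. For matroid intersection, our second result covers such objectives.

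**Theorem 2** *Let two matroids on $S$ be given by $r$-by-$n$ matrices of full row rank, and suppose that they have a common base. Let $w\colon S\to\{-W,\dots,W\}$, where $W\ge1$. A common base $B$ that lexicographically maximizes $(w(B\cap S_1),\dots,w(B\cap S_R))$ can be found with high probability in $\tilde O(Wnr^{\omega-1})$ time.*

These theorems concern large weights that come from priorities. They do not give matrix multiplication time for arbitrary large weights, since the dependence on $W$ within a class remains linear. Theorem 2 is proved only for intersection, and neither theorem applies to matroids given by oracles.

### 1.2 Our Technique

For Theorem 1, we show that one subspace $L_i$ summarizes the first $i$ classes. A set of later edges that is independent modulo $L_i$ can always be completed by an optimal choice from these classes. The difficulty is to compute the chain $L_1\subseteq L_2\subseteq\cdots$ quickly, because we do not know in advance which of up to $n^2$ classes enlarge it.

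We therefore group the classes adaptively. A group whose edges have a small cover can be processed in a space of small dimension. A group without a small cover makes many vertices zero or parallel, and this cannot happen often.

For Theorem 2, we halve the list of classes and eliminate one half by a random Schur complement. We then lift a weight splitting from the smaller instance to the original one. Lifting turns out to be a reachability computation that needs only the *order* of the split weights. Thus no long number is ever stored.

### 1.3 Relation to Other Algorithms

The closest earlier result is [11, Theorem 10], listed in Table 1. We borrow two ideas from that paper. One is to pass to the matroid of maximum-weight bases under Frank's weight splitting [7]. The other is to store split weights by their order.

The skew-symmetric matrices in Section 3 are due to Lovász [16], and discarding dead edges is an algebraic counterpart of the pruning in [13]. Lemma 2 is the elimination method that Mucha and Sankowski [17] use for bipartite matching. Random reduction of the dimension appears in [2], and compression by a random Schur complement appears in [22]. Reading a dual solution from a polynomial linear system, as in Lemma 7, follows Sankowski [19] and Harvey [9].

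Recent work gives faster scaling algorithms for weighted matroid intersection [6, 23] and faster approximation algorithms [4, 21]. The former pay for the number of bits in the weights. The latter do not guarantee a lexicographic optimum.

### 1.4 Outline

Section 2 collects the tools. Section 3 proves Theorem 1. Section 4 presents the algorithm for Theorem 2, and Section 5 implements it. Section 6 gives applications.

## 2 Preliminaries

We count field operations and operations on short integers. We fix a constant $\omega>2$ such that matrices of order $d$ over $\mathbb F$ can be multiplied in $O(d^\omega)$ time. Gaussian elimination on a $d$-by-$\ell$ matrix with $\ell\ge d$ then takes $O(\ell d^{\omega-1})$ time. This includes finding the *greedy columns*, those not spanned by earlier columns. We assume that field elements can be sorted by their representations.

Random scalars are drawn from a subset of $\mathbb F$ of sufficiently large polynomial size. A small finite field is first extended, at polylogarithmic cost. Each use of randomness below requires that a nonzero polynomial of polynomial degree does not vanish. By the Schwartz–Zippel lemma, all these requirements hold together with high probability.

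### 2.1 Matroids

Let $u$ be a weight function on a matroid $\mathbf M$, with values in a totally ordered abelian group. A base is $u$-maximum if and only if no single exchange increases its weight. The $u$-maximum bases are the bases of a matroid $\mathbf M^u$, which depends only on the order of the values of $u$.

A linear matroid with a base $B$ has a representation $[I\mid N]$ with the identity on $B$. We call $N$ the *exchange matrix*. The set $(B\setminus X)\cup Y$ is a base if and only if $N[X,Y]$ is nonsingular. If $B$ is $u$-maximum, then we obtain an exchange matrix of $\mathbf M^u$ by keeping only the entries $N[b,c]$ with $u(b)=u(c)$; see [11, Lemma 1 and Section 5.3].

We also use Edmonds' theorem [5]: the intersection of the base polytopes of two matroids is the convex hull of their common bases.

### 2.2 Linear Algebra

Consider edges $e$ with end vectors $u_e,v_e$ and scalars $x_e$. Define
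$$A=\sum_e x_e\,(u_ev_e^{\top}-v_eu_e^{\top}).\tag{1}$$
Let $L$ be the column space of $A$. Its dimension is even, say $2k$. Applying a linear map $\varphi$ to all vectors replaces $A$ by $\varphi A\varphi^\top$. If $\varphi$ is injective on $L$, then the new column space is $\varphi(L)$. When we speak of independence, an edge stands for its two end vectors.

**Lemma 1** *Let $Z$ be a list of vectors.*

(i) *If $Z$ is independent modulo $L$, then there is a set $J$ of $k$ edges such that $J\cup Z$ is independent.*

(ii) *Suppose that $J^*\cup Z$ is independent for some maximum-cardinality matching $J^*$. If the $x_e$ are random, then with high probability $k=|J^*|$ and $Z$ is independent modulo $L$.*

*Proof* In the exterior algebra, put
$$\Omega_j=\sum_{|J|=j}\ \bigwedge_{e\in J}x_e\,(u_e\wedge v_e).$$
By the minor summation formula for Pfaffians (see [18] for background), the coordinates of $\Omega_j$ are the principal Pfaffians of $A$ of order $2j$. Hence $\Omega_j$ depends only on $A$. We can write $A$ in the form (1) with $k$ terms whose vectors form a basis of $L$. Therefore $\Omega_j=0$ for $j>k$, and $\Omega_k$ is the wedge product of a basis of $L$.

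It follows that $Z$ is independent modulo $L$ if and only if $\Omega_k\wedge\bigwedge Z\ne0$. In that case some term of the sum is nonzero, which proves (i).

For (ii), the expression $\Omega_{|J^*|}\wedge\bigwedge Z$ is a nonzero polynomial in $x$, since different sets $J$ give different monomials. With high probability its value is nonzero, so $k\ge|J^*|$. Part (i) with $Z=\emptyset$ gives $k\le|J^*|$. Both claims follow. □

**Lemma 2** *Let $y_1,\dots,y_d$ be a basis of $\mathbb F^d$. Let $C_1,\dots,C_d$ be subsets of a list of $\ell\ge d$ vectors, with $y_s\in\operatorname{span}C_s$ for every $s$. We can choose vectors $c_s\in C_s$ that form a basis in $O(\ell d^{\omega-1}+\sum_s|C_s|)$ time.*

*Proof* Write the list as a matrix in the basis $y_1,\dots,y_d$. Since $y_1\in\operatorname{span}C_1$, the first row has a nonzero entry in some column $c_1\in C_1$. Pivoting there replaces $y_1$ by $c_1$ and leaves the other $y_s$ in the basis. The argument therefore repeats for rows $2,\dots,d$.

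A row is inspected only when its own pivot is chosen. Thus we may process the upper half of the rows recursively, update the lower half by one Schur complement, and process the lower half recursively. This gives the stated time, as in [1]. □

## 3 Rank-Maximal Matroid Matching

Choose a random scalar $x_e$ for each edge, and set $L_0=\{0\}$. For $i=1,\dots,R$, form the matrix (1) from the edges of $S_i$ in the quotient $\mathbb F^r/L_{i-1}$. Define $L_i\supseteq L_{i-1}$ so that $L_i/L_{i-1}$ is its column space, and write $\dim(L_i/L_{i-1})=2k_i$.

**Lemma 3** (i) *If $Z$ is independent modulo $L_i$, then there is a matching $J$ with profile $(k_1,\dots,k_i,0,\dots,0)$ such that $J\cup Z$ is independent.*

(ii) *With high probability, $(k_1,\dots,k_R)$ is the rank-maximal profile.*

*Proof* By Lemma 1(i), we can add $k_i$ edges of $S_i$ to $Z$ so that the result is independent modulo $L_{i-1}$. Induction on $i$ proves (i).

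For (ii), fix a rank-maximal matching $J^*$. We show by induction that $k_h=|J^*\cap S_h|$ for $h\le i$, and that the edges of $J^*$ in classes after $i$ are independent modulo $L_i$. This is clear for $i=0$.

Assume it for $i-1$. Then $J^*\cap S_i$ is a matching modulo $L_{i-1}$. It has maximum cardinality among such matchings in $S_i$, since (i) would extend a larger one to a matching with a better profile than $J^*$. The scalars on $S_i$ are independent of $L_{i-1}$. Hence Lemma 1(ii), with $Z$ the later edges of $J^*$, completes the step. □

From now on we assume the conclusion of Lemma 3(ii). An edge is *live* modulo a subspace $L$ if its ends are independent modulo $L$, and it is *dead* otherwise. A dead edge contributes nothing to (1).

A *point* modulo $L$ is a one-dimensional subspace of $\mathbb F^r/L$ spanned by a vertex. Each live edge joins two points. Live edges are *disjoint* if they share no point. Let $\pi_i\le n$ be the number of points modulo $L_i$.

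**Lemma 4** *Let $i<j$, and let $H$ be the set of edges in $S_{i+1}\cup\dots\cup S_j$ that are live modulo $L_i$.*

(i) *If $H$ contains $b$ disjoint edges, then $\pi_j\le\pi_i-b$.*

(ii) *If $c$ points cover $H$, then $\dim(L_j/L_i)\le2c$.*

*Proof* Every edge of $S_h$ is dead modulo $L_h$. Otherwise Lemma 3(i), with $Z$ equal to this edge, would improve the optimal profile. Thus the two points of an edge of $H$ yield at most one point modulo $L_j$. Every point modulo $L_j$ is the image of a point modulo $L_i$, so (i) follows.

For (ii), apply Lemma 3(i) to the classes $i+1,\dots,j$ in $\mathbb F^r/L_i$. It gives $\frac12\dim(L_j/L_i)$ edges of $H$ that form a matching modulo $L_i$. They are disjoint, so there are at most $c$ of them. □

The following procedure computes the chain. A call for the classes $i+1,\dots,j$ works with a linear map $\varphi\colon\mathbb F^r/L_i\to\mathbb F^d$, given by the images of all $n$ vertices. We call $\varphi$ *faithful* if it is injective on $(L_j+\operatorname{span}\{u,v\})/L_i$ for all vertices $u,v$. The initial call uses all classes and the identity map.

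**Algorithm 1: Computing the chain**

**Input:** the edges of classes $i+1,\dots,j$ and a faithful map into $\mathbb F^d$.
**Output:** a basis of $L_j/L_i$, written as linear combinations of vertices.

**Step 1.** Set $b:=\lfloor d/12\rfloor$. Throughout, reduce the images of the vertices modulo the basis vectors found so far, and sort them into points.

**Step 2.** While unprocessed classes remain, do the following steps.

- (2-1) Scan their edges in class order, discard dead edges, and greedily collect disjoint live edges. Stop when $b+1$ edges have been collected, and let $h$ be the class of the last one. If this never happens, set $h:=j+1$.
- (2-2) If the unprocessed classes before $h$ contain a live edge, process them recursively. For this call, compose the current quotient map with a random linear map into $\mathbb F^{4b+2}$.
- (2-3) If $h\le j$, process $S_h$ by Single_Class.

**Step 3.** Return all basis vectors found.

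**Single_Class** works modulo $L_{h-1}$. It greedily finds a maximal set of disjoint live edges in $S_h$, say $c$ of them. Let $p_1,\dots,p_{2c}$ be vertices representing their points. Assign each live edge of $S_h$ to one of these points that it meets. One end of an edge assigned to $p_s$ is a nonzero multiple of $p_s$. Collecting terms in (1) therefore gives
$$A=\sum_{s=1}^{2c}(p_sy_s^\top-y_sp_s^\top),\tag{2}$$
where $y_s$ is an explicit linear combination of the other ends of the edges assigned to $p_s$.

Let $\varphi$ be the current map. The procedure computes $\varphi A\varphi^\top$ from (2) and selects a column basis. It returns the corresponding columns of $A\varphi^\top$. By (2), these are explicit combinations of the $p_s$ and $y_s$, and hence of vertices.

### 3.1 Analysis

**Lemma 5** *With high probability, Algorithm 1 is correct and runs in $\tilde O(m+n^2r^{\omega-2})$ time.*

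*Proof* A faithful map remains faithful when both spaces are divided by the part of the chain already found. It preserves zero vertices, points, and the ratios between parallel vertices. Thus the procedure identifies live edges correctly, and (2) holds in $\mathbb F^r/L_{h-1}$.

The current map is injective on $L_h/L_{h-1}$, so $\varphi A\varphi^\top$ has rank $2k_h$. Hence Single_Class returns $2k_h$ independent vectors in the column space of $A$. They form a basis of $L_h/L_{h-1}$.

In Step (2-2), at most $2b$ points cover the live edges. By Lemma 4(ii), the recursive call enlarges the chain by at most $4b$ dimensions. The random map therefore has to be injective on $O(n^2)$ subspaces of dimension at most $4b+2$, all determined before it is drawn. This holds with high probability, and correctness follows by induction.

We next bound the time. A recursive call requires $b\ge1$, and then $4b+2\le d/2$. Hence there are $O(\log r)$ depths. The calls at one depth have the same value of $d$ and disjoint ranges of classes.

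By Lemma 4(i), every iteration of Step 2, except possibly the last one of a call, removes at least $b+1>d/12$ points. The number of iterations at a given depth is thus at most $12n/d$ plus the number of calls at that depth. The number of calls is at most the number of iterations at the preceding depth. Since $d$ decreases geometrically, there are $O(n/d)$ iterations at the given depth.

Apart from scanning edges and running Single_Class, an iteration takes $\tilde O(nd^{\omega-1})$ time. In Single_Class, the coefficients of the $y_s$ form a $2c$-by-$n$ matrix. Its matrix products therefore take $O((1+c/d)nd^{\omega-1})$ time. By Lemma 4(i), the values of $c$ sum to at most $n$. Finally, each edge is scanned a constant number of times per depth. Each depth thus costs $\tilde O(m+n^2d^{\omega-2})$. □

It remains to construct the matching.

*Proof of Theorem 1* Store the recursion tree of Algorithm 1 together with its outputs. Its leaves are the calls to Single_Class.

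Consider a node for the classes $i+1,\dots,j$. Suppose that we have a linear map
$$\psi\colon\mathbb F^r/L_i\to\mathbb F^{\dim(L_j/L_i)}$$
that is bijective on $L_j/L_i$. We find $k_h$ edges from each class $h$ of this node such that the images of all their ends form a basis. At the root, we take any projection onto $L_R$. The result is then rank-maximal by Lemma 3(ii).

At an internal node, visit the children from last to first. Suppose that the next child has the classes $i'+1,\dots,j'$. Inductively, the images of the edges $Z$ chosen in later children form a basis modulo $\psi(L_{j'})$. Divide the target space by $\psi(L_{i'})+\operatorname{span}\psi(Z)$. The resulting map is bijective on $L_{j'}/L_{i'}$, so we can recurse. After the child returns, the chosen edges form a basis modulo $\psi(L_{i'})$, as required. Preparing the map costs $O(nd^{\omega-1})$ per child.

At a leaf for class $h$, the matrix $\psi A\psi^\top$ is nonsingular. By Lemma 1(i), some $k_h$ of the pairs $(p_s,y_s)$ in (2) map to a basis. The unweighted parity algorithm of Cheung, Lau, and Leung [3] finds such pairs with high probability in $O(cd^{\omega-1})$ time. Using Lemma 2, we keep each selected $p_s$ and replace $y_s$ by the other end of an edge assigned to $p_s$. These edges are the required ones.

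All these costs are covered by the count in Lemma 5. This proves the first bound.

For the second bound, divide the classes into $O(m/r)$ consecutive batches, each of which has at most $r$ edges or consists of a single class. Make the batches the children of the root, and give each batch only the vertices of its own edges. A batch with at most $r$ edges costs $\tilde O(r^\omega)$ by the first bound. A single class with $m'>r$ edges costs $O(m'r^{\omega-1})$, using (1) directly in the forward pass and [3] in the backward pass. Maintaining the quotient maps at the root costs $O(r^\omega)$ per batch. The total is $\tilde O(mr^{\omega-1})$. □

## 4 Lexicographic Matroid Intersection

We use a form of matroid intersection that is closed under elimination. A *paired matroid* on an index set $E$ is a linear matroid $\mathbf M$ of rank $|E|$ with two columns $p_e,q_e$ for each $e\in E$. A base $T$ is *transversal* if it contains one column $T_e$ of each pair. We denote the other column by $\bar T_e$. We say that $\mathbf M$ has *width* at most $\rho$ if $|B\setminus B'|\le\rho$ for all bases $B,B'$.

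Given the matroids $\mathbf M_1,\mathbf M_2$ of Theorem 2, put $\mathbf M_1$ on the columns $q_e$ and the dual of $\mathbf M_2$ on the columns $p_e$. Their direct sum is a paired matroid of width at most $2r$. A choice $T$ of one column per pair is a base exactly when $\{e\mid q_e\in T\}$ is a common base.

Order $\mathbb Z^R$ lexicographically. For $e\in S_i$, let $\bar w(e)$ be $w(e)$ times the $i$th unit vector. A *splitting* is a function $u$ on the columns such that
$$u(q_e)-u(p_e)=\bar w(e)\qquad(e\in E).$$
A *certificate* is a pair $(T,u)$, where $u$ is a splitting and $T$ is a transversal base that is $u$-maximum among all bases. On transversal bases, $u$ differs from the objective by a constant. Hence a certificate proves that $T$ is optimal. The algorithm stores only the order of the values of $u$, including ties.

Let $E$ be partitioned into $K$ and $D$. To *eliminate* $D$, replace each pair in $D$ by one random linear combination $a_e$ of its columns, and contract all the vectors $a_e$. This gives a paired matroid on $K$.

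**Algorithm 2: Lexicographic matroid intersection**

**Input:** a paired matroid $\mathbf M$ with a transversal base, classes, and weights.
**Output:** a certificate.

**Step 1.** If there is only one class, apply Lemma 7 below and return.

**Step 2.** Let $K$ be the union of the first half of the classes, and let $D$ be the union of the others.

- (2-1) Eliminate $D$ and solve the instance on $K$ recursively. By Lemma 6, lift the result to a certificate $(T^1,u^1)$ for $\mathbf M$ with the weights on $D$ set to zero.
- (2-2) Form $\mathbf M^{u^1}$, which has the transversal base $T^1$.
- (2-3) Eliminate $K$ from $\mathbf M^{u^1}$ and solve the instance on $D$ recursively. Lift the result to a certificate $(T^2,u^2)$ for $\mathbf M^{u^1}$ with the weights on $K$ set to zero.

**Step 3.** Return $(T^2,u^1+u^2)$.

### 4.1 Analysis

Let $\mathbf M[K]$ be the matroid obtained by eliminating $D$ with indeterminate coefficients. By multilinearity, its bases are the sets that become a base of $\mathbf M$ after adding one column from each pair in $D$. Let $\mathbf M_x$ be the matroid obtained with random coefficients. With high probability it has the same rank, and then each of its bases is a base of $\mathbf M[K]$. In particular, elimination does not increase the width.

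Some bases of $\mathbf M[K]$ may be lost in $\mathbf M_x$, and the certificate found for $\mathbf M_x$ depends on the random coefficients. The next lemma shows that this causes no harm.

For a transversal base $T$ of $\mathbf M$, the *auxiliary graph* has vertex set $E$. It has an arc $e\to f$ whenever $T-T_f+\bar T_e$ is a base.

**Lemma 6** *With high probability, the following holds for every certificate $(Z,u)$ of $\mathbf M_x$. Extend $Z$ to a transversal base $T$ of $\mathbf M$. For $v\in D$, set*
$$u(p_v)=u(q_v)=\max\{u(\bar T_e)\mid e\in K\text{ has a path to }v\text{ with interior in }D\}.\tag{3}$$
*If there is no such $e$, use the minimum value of $u$ on the columns of $K$. Then $T$ is $u$-maximum in $\mathbf M$.*

*Proof* Before the coefficients are drawn, fix an optimal transversal base $Z_0$ of $\mathbf M[K]$. With high probability, $Z_0$ and all bases of $\mathbf M[K]$ that differ from it by one exchange are bases of $\mathbf M_x$.

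Both $Z$ and $Z_0$ are transversal bases of $\mathbf M[K]$, so $u(Z_0)\ge u(Z)$. Hence $Z_0$ is $u$-maximum in $\mathbf M_x$, and $u(Z_0)=u(Z)$. It follows that $Z_0$ has no improving exchange in $\mathbf M[K]$. Therefore $Z_0$, and also $Z$, is $u$-maximum in $\mathbf M[K]$.

We must show $u(\bar T_e)\le u(T_f)$ for every arc $e\to f$. If $f\in D$, this follows from (3). It is also immediate if $e\in D$ received the default value.

In the remaining case $f\in K$, and $u(\bar T_e)=u(\bar T_{e_0})$ for some $e_0\in K$ that has a walk to $f$ of positive length with interior in $D$. Take a shortest such walk $e_0,v_1,\dots,v_j,f$. Consider the submatrix of the exchange matrix with
$$\text{columns }\bar T_{e_0},\bar T_{v_1},\dots,\bar T_{v_j}\quad\text{and rows }T_{v_1},\dots,T_{v_j},T_f.$$
Its diagonal entries are nonzero, and it is triangular because the walk has no shortcut. Thus exchanging these rows and columns gives a base of $\mathbf M$. This base still contains one column from each pair in $D$, so $Z-T_f+\bar T_{e_0}$ is a base of $\mathbf M[K]$. The maximality of $Z$ gives $u(\bar T_{e_0})\le u(T_f)$. □

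The following two lemmas are proved in Section 5. They concern a paired matroid with $\ell$ pairs and width at most $\rho$, where we may assume $\rho\le\ell$. Its exchange matrix has rank at most $\rho$, and we store it as a product $N=UV$ with inner dimension at most $\rho$.

**Lemma 7** *If there is only one class and a transversal base is given, then a certificate can be found with high probability in $\tilde O(W\ell\rho^{\omega-1})$ time.*

**Lemma 8** *Each of the following can be done with high probability in $\tilde O(\ell\rho^{\omega-1})$ time.*

(i) *Change the current base $B$ to another given base.*

(ii) *Given the order of the values of $u$, find a $u$-maximum base and form $\mathbf M^u$.*

(iii) *Eliminate a set $D$ of pairs, each of which has exactly one column in $B$.*

(iv) *Extend a base of the resulting matroid to a base of $\mathbf M$ by one column from each pair in $D$.*

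(v) *Evaluate (3) for all $v\in D$.*

*Proof of Theorem 2* Find an initial common base in $O(nr^{\omega-1})$ time by Harvey's algorithm [10]. The exchange matrix of the paired matroid then consists of one block with $r$ rows and one block with $r$ columns. This gives a factorization with inner dimension at most $2r$. Now run Algorithm 2.

By induction, the splitting returned by a call is nonzero only in the coordinates of its own classes. Lifting preserves this property, since (3) introduces no new values. Thus every coordinate used by $u^1$ precedes every coordinate used by $u^2$. We obtain the order of $u^1+u^2$ by comparing $u^1$ first and $u^2$ second.

The base $T^2$ is $u^1$-maximum, and it is $u^2$-maximum among all $u^1$-maximum bases. Hence it is $(u^1+u^2)$-maximum. Since $u^1+u^2$ is a splitting, Step 3 returns a certificate.

The recursion has $O(\log(R+1))$ depths, and the calls at one depth have $n$ pairs in total. The width never exceeds $2r$. Lemmas 7 and 8 now give the running time. □

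## 5 Implementation of the Matroid Operations

### 5.1 Operations on the Exchange Matrix

*Proof of Lemma 8* (i) We pivot on a submatrix of order at most $\rho$. The pivot formula expresses the new exchange matrix as a sum of a constant number of products with inner dimension at most $\rho$. Gaussian elimination on the factors reduces the total inner dimension to $\rho$ again.

(ii) Sort the columns outside $B$ by decreasing weight. A column that is not greedy in $V$ is spanned by earlier columns, so deleting it preserves the maximum weight of a base. Dually, sort $B$ by increasing weight, and contract the elements whose rows are not greedy in $U$. At most $2\rho$ elements remain. The greedy algorithm on this minor gives a $u$-maximum base, and we change to it by (i).

Next, choose a basis of the inner space greedily from the columns of the new $V$, in order of decreasing weight. Give each basis vector the weight of its column. Complete the basis arbitrarily, with weight $-\infty$.

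In this basis, a column $V_c$ uses only coordinates of weight at least $u(c)$. Since $B$ is $u$-maximum, a row $U_b$ vanishes on coordinates of weight greater than $u(b)$. Keep in $V_c$ only the coordinates of weight $u(c)$, and in $U_b$ only those of weight $u(b)$. The new product equals $N[b,c]$ if $u(b)=u(c)$, and it is zero otherwise. It therefore represents $\mathbf M^u$.

(iii) Take $a_e=B_e+x_e\bar B_e$, and let $X=\operatorname{diag}(x_e)_{e\in D}$. Subscripts $D$ and $K$ select the rows or columns belonging to these pairs. With high probability, $C=I+V_DXU_D$ is nonsingular, since its determinant has constant term $1$. By the Woodbury identity, the new exchange matrix is
$$N_{KK}-N_{KD}X(I+N_{DD}X)^{-1}N_{DK}=U_KC^{-1}V_K.\tag{4}$$

(iv) The given base and the vectors $a_e$ together form a basis. Process $D$ in blocks of at most $\rho$ pairs. For each block, use Lemma 2 to replace its vectors $a_e$ by actual columns while keeping a basis.

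Each block is handled in dimension $O(\rho)$, as follows. Contract the $a_e$ of the later blocks by (4). Updating $C$ for this purpose costs $O(\rho^\omega)$, and all the matrices $C$ that occur are nonsingular with high probability. The actual columns chosen so far extend to a base of $\mathbf M$ by one column from each undecided pair. On the decided pairs, they therefore include at most $\rho$ columns outside $B$ and omit at most $\rho$ columns of $B$. Contracting the chosen columns of $B$ only deletes rows. This leaves $O(\rho)$ rows and $O(\rho)$ relevant columns, so the block costs $O(\rho^\omega)$.

(v) Change the base to $T$, draw a fresh $X$, and consider
$$(I+N_{DD}X)^{-1}N_{DK}=U_DC^{-1}V_K.$$
As a power series in $X$, its $(v,e)$ entry is a sum over the walks from $e$ to $v$ with interior in $D$. The monomial of a shortest path arises from no other walk, because any other ordering of its interior contains a shortcut. Hence, with high probability, the entry is nonzero exactly when such a path exists.

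Sort the columns by decreasing $u(\bar T_e)$. We need the first nonzero entry of each row. This entry must lie in a greedy column of $V_K$, so it suffices to compute at most $\rho$ columns of the product. □

### 5.2 A Single Class

*Proof of Lemma 7* Regard the weights as integers. Let $T$ be the given transversal base, and let $u_0$ be the splitting that is zero on $T$. Let $\alpha$ be the maximum $u_0$-weight of a transversal base. Let $\alpha_e$ be the maximum $u_0$-weight of a base consisting of one column from each pair other than $e$ and one further column from any pair. Define $u$ by adding $\alpha_e-\alpha$ to $u_0$ on both columns of pair $e$.

We claim that every optimal transversal base $T^*$ is $u$-maximum. Let $T'=T^*-T^*_f+\bar T^*_e$ be a base. If $e=f$, then optimality gives $u(T')\le u(T^*)$. So assume $e\ne f$.

Add a parallel copy of every column, with the same weight. Form a partition matroid with capacity one on each pair, except that all copies join the part of pair $f$. Take a base attaining $\alpha_e$, using a copy as its further column. The midpoint of this base and $T'$ lies in both base polytopes, and it puts total mass $1/2$ on the copies.

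By Edmonds' theorem, this midpoint is a convex combination of common bases. Those that contain a copy have weight at most $\alpha_f$, and the others have weight at most $\alpha$. Therefore
$$u_0(T')+\alpha_e\le\alpha+\alpha_f.$$
This is the inequality $u(\bar T^*_e)\le u(T^*_f)$, which proves the claim.

To compute $u$, take an indeterminate $t$ and random scalars $y_e,z_c$. Write the columns in the basis $T$, and set
$$Y=\operatorname{diag}\bigl(y_et^{u_0(\bar T_e)}\bigr),\qquad G=I+NY,\qquad g=\sum_c z_ct^{u_0(c)}c,$$
where the sum ranges over all $2\ell$ columns. By multilinearity, with high probability $\deg\det G=\alpha$, and replacing column $e$ of $G$ by $g$ gives a determinant of degree $\alpha_e$. Cramer's rule yields
$$\deg(G^{-1}g)_e=\alpha_e-\alpha.$$

We have $G^{-1}g=g-U(I+VYU)^{-1}VYg$. After multiplication by a power of $t$, the inner system has order at most $\rho$ and polynomial entries of degree $O(W)$. Storjohann's algorithm [20] solves it in $\tilde O(W\rho^\omega)$ time. The solution has numerators and a common denominator of degree $O(W\rho)$. Forming the system and recovering $G^{-1}g$ take $\tilde O(W\ell\rho^{\omega-1})$ time.

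Finally, form $\mathbf M^u$ by Lemma 8(ii). By the claim, it has a transversal base. Hence one random combination from each pair gives a basis with high probability. The current base differs from $T$ in at most $\rho$ exchanges, so all but at most $2\rho$ pairs have exactly one column in it. Eliminate the pairs that do, apply Lemma 2 to the remaining pairs, and extend the result by Lemma 8(iv). We obtain a transversal base of $\mathbf M^u$, and thus a certificate. □

## 6 Applications

**Corollary 1** *For two matroids given by $r$-by-$n$ matrices with $r\le n$, each of the following can be found with high probability in $\tilde O(nr^{\omega-1})$ time.*

(i) *A fair common independent set.*

(ii) *A set with the best profile among the maximum-cardinality common independent sets.*

(iii) *If a common base exists, one whose real costs, sorted in decreasing order, are lexicographically minimum.*

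*Proof* Compute the maximum size $r_*$ of a common independent set by [10]. Multiply each matrix by a random $r_*$-by-$r$ matrix. Every common base of the new matrices is a maximum-cardinality common independent set of the old ones. A fixed optimal solution remains a common base with high probability.

Now apply Theorem 2. For (i), reverse the order of the classes and take $w=-1$. For (ii), take $w=1$. For (iii), make one class for each distinct cost, in decreasing order, and take $w=-1$. □

An element may also appear in several objectives.

**Corollary 2** *For the matroids of Theorem 2, let $w_1,\dots,w_R\colon S\to\{-W,\dots,W\}$ be given by lists of their nonzero values, $s$ in total. A common base $B$ that lexicographically maximizes $(w_1(B),\dots,w_R(B))$ can be found with high probability in $\tilde O(W(n+s)^\omega)$ time.*

*Proof* Replace a pair $\{p,q\}$ by two pairs $\{p,a\}$ and $\{a',q\}$, where $a,a'$ are parallel columns forming a new component of rank one. A transversal base contains either $p,a'$ or $a,q$. Thus both new pairs record the original choice.

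Repeat this operation until each nonzero value $w_i(e)$ has its own pair, and put that pair in class $i$ with weight $w_i(e)$. Any remaining pair receives weight zero and an arbitrary class. There are at most $n+s$ pairs, so the width is at most $n+s$. Algorithm 2 gives the bound. □
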